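# The pointwise limit of Dirichlet process posteriors in monotone function problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study Bayesian inference for a monotone function $\psi$ in regular conditionally parametric models, such as the current status model, under a Dirichlet process prior with a fixed parameter measure. The true function $\psi_0$ is assumed to lie in the Kullback–Leibler support of the prior. Its derivative, the design density and the density of the parameter measure are assumed positive and Hölder continuous near a point $z_0$. We show that the posterior law of $(n/\log n)^{1/3}(\psi(z_0)-\psi_0(z_0))$ converges to a point mass at a uniformly distributed location. Consequently, quantile credible intervals of every fixed level have limiting coverage zero. The limit is unchanged under the $n^{-1/3}$ local alternatives used to study the likelihood ratio test. Under corresponding assumptions, the same pointwise limit holds for decreasing densities with a Dirichlet mixture of uniforms as prior.

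*Key words:* Bernstein–von Mises theorem, contiguity, credible intervals, current status data, Dirichlet process, local alternatives, monotone density, non-regular problems

## 1. Introduction and background

Likelihood inference for a monotone function $\psi$ at a point $z_0$ is well understood. In a large class of models, the maximum likelihood estimator (MLE) satisfies
$$n^{1/3}(\hat\psi_n(z_0)-\psi_0(z_0))\to_d\kappa\,\mathbb Z, \tag{1}$$
where $\mathbb Z$ has Chernoff's distribution and $\kappa$ is an explicit constant. The likelihood ratio statistic for $H_0:\psi(z_0)=\theta_0$ has a pivotal null limit (Banerjee & Wellner, 2001; Banerjee, 2007). Banerjee (2005) established local asymptotic normality (LAN) along perturbations of height and width $n^{-1/3}$, and used it to find the limit of the statistic under these alternatives.

In regular parametric models, LAN also underlies the Bernstein–von Mises theorem, by which integrating the likelihood and maximizing it lead to the same tests and intervals. We ask what becomes of this agreement for monotone functions. The classical prior is the Dirichlet process of Ferguson (1973). It has been used for bioassay (Antoniak, 1974; Gelfand & Kuo, 1991), interval-censored data (Doss, 1994), isotonic regression (Lavine & Mockus, 1995) and unimodal densities (Brunner & Lo, 1989).

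We know of no pointwise limit theorem for these posteriors. For decreasing densities, Salomond (2014) obtained the global rate $(\log n/n)^{1/3}$ and pointwise consistency. The pointwise bounds that come from this approach are of order $n^{-2/9}$ up to logarithms (see also Jongbloed *et al.*, 2021). Chakraborty & Ghosal (2021) found a positive limiting coverage for a different procedure, which projects an unconstrained posterior onto the monotone functions. Cox (1993) and Freedman (1999) gave failures of the Bernstein–von Mises theorem for Gaussian priors.

We show that, under the assumptions below, the Dirichlet process posterior of $\psi(z_0)$ collapses onto the point
$$\psi_0(z_0)+\kappa\,(\log n/n)^{1/3}\,(U_n-\tfrac12),$$
where $U_n$ is asymptotically uniform on $(0,1)$ and $\kappa$ is the constant in (1). Its spread is negligible compared with its error.

The mechanism is as follows. Each visible jump of $\psi$ costs a factor of about $n^{-1/3}$ in prior probability, so the posterior favours a regular staircase with steps longer than those of the MLE. The prior is indifferent to the position of this staircase. The noise contributes a term of order $\sqrt{\log n}$ to the log-likelihood, which is enough to select one position.

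### The unified framework

We use the conditionally parametric models of Banerjee (2005, 2007). Let $p(x,\theta)$ be a family of densities indexed by an open interval $\Theta$, with distributions $P_\theta$. Put $l=\log p$, and let dots denote derivatives in $\theta$. The pairs $(X_i,Z_i)$, $i\le n$, are i.i.d., $Z_i$ has density $p_Z$, and $X_i$ given $Z_i=z$ has density $p(\cdot,\psi(z))$ for a non-decreasing $\psi$. The true function is $\psi_0$, and $\theta_0=\psi_0(z_0)$.

Under the prior $\Pi$,
$$\psi(z)=a_1+a_2F((-\infty,z]),$$
where $F$ is a Dirichlet process with a fixed finite parameter measure $\alpha$ on $\mathbb R$. The pair $(a_1,a_2)$ may be random, is independent of $F$, and has $a_2>0$. We require $\psi(Z_i)\in\Theta$ almost surely. The choice $(a_1,a_2)=(0,1)$ gives Ferguson's prior, and gamma process priors are also of this form. The posterior is denoted by $\Pi_n$.

### Assumptions

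- **(A1)** The $P_\theta$ are distinct, the set $\{x:p(x,\theta)>0\}$ is free of $\theta$, and $l(x,\cdot)$ is concave.
- **(A2)** On a compact interval $N$ with $\theta_0$ in its interior, $l(x,\cdot)$ has three continuous derivatives. They are bounded in absolute value by a function $m(x)$ with $\sup_{\theta\in N}E_\theta e^{cm(X)}<\infty$ for some $c>0$.
- **(A3)** For $\theta\in N$, $E_\theta\dot l=0$ and $E_\theta\dot l^2=-E_\theta\ddot l=I(\theta)$, where $I$ is positive and Lipschitz.
- **(A4)** Near $z_0$, the functions $\psi_0'$, $p_Z$ and the density of $\alpha$ exist, are positive, and are Hölder continuous with some exponent $\gamma\in(0,1]$.
- **(A5)** Every Kullback–Leibler neighbourhood of the true law of $(X_1,Z_1)$ has positive prior probability.

Conditions (A1)–(A3) hold for binary responses, including current status data, for Poisson responses, and for normal responses with known variance. In these models, (A5) holds if $\psi_0$ is continuous on a compact interval carrying $p_Z$, $\alpha$ has full support, and $a_1<\psi_0<a_1+a_2$ on that interval with positive prior probability. The constant in (1) is
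$$\kappa=(4b/w)^{1/3},\qquad b=\psi_0'(z_0),\quad w=I(\theta_0)p_Z(z_0).$$

Section 2 contains the limit theorem and its proof. Section 3 treats local alternatives and section 4 treats monotone densities. Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line.

## 2. Behaviour of the posterior under the null hypothesis

Set
$$\varepsilon=\kappa(\log n/n)^{1/3},\qquad h=\varepsilon/b,\qquad \lambda=\tfrac13\log n,$$
so that $nw\varepsilon^2h=12\lambda$ and $\log(1/h)\sim\lambda$. We describe $\psi$ by the local function
$$f(t)=\{\psi(z_0+ht)-\theta_0\}/\varepsilon,$$
and write $f_0$ for the local function of $\psi_0$. The unit staircase with phase $u\in\mathbb R/\mathbb Z$ is
$$S_u(t)=u+\lfloor t-u\rfloor+\tfrac12 .$$

**Theorem 1**

*Assume (A1)–(A5). There are constants $r_0,M>0$ and functions $U_n\in[0,1)$ of the data, converging in distribution to the uniform law, such that for all $K,\delta>0$ the following tend to $0$ in probability:*

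(i) $\Pi_n\big(\sup_{|z-z_0|\le r_0}|\psi(z)-\psi_0(z)|>M\varepsilon\big)$;

(ii) $\Pi_n\big(\int_{-K}^K|f-S_{U_n}|>\delta\big)$;

(iii) $\Pi_n\big(|\psi(z_0)-\theta_0-\varepsilon(U_n-\tfrac12)|>\delta\varepsilon\big)$.

The limit of $U_n$ has no atom at $1/2$, so (iii) gives the following at once.

**Corollary 1**

*Assume (A1)–(A5), and let $q_n(p)$ be the posterior $p$-quantile of $\psi(z_0)$. For each $p\in(0,1)$,*
$$(q_n(p)-\theta_0)/\varepsilon=U_n-\tfrac12+o_p(1).$$
*For $0<p<p'<1$, the interval $[q_n(p),q_n(p')]$ contains $\psi_0(z_0)$ with probability tending to $0$, even after enlargement by any fixed factor. Moreover, $\Pi_n(\psi(z_0)>\theta_0)$ converges in distribution to a Bernoulli$(1/2)$ variable.*

*Proof of theorem 1.* The lemmas used here are proved at the end of the section.

Transform the covariate by an increasing homeomorphism that equals $z\mapsto\alpha((-\infty,z])$ near $z_0$. This preserves the assumptions and the value of $\varepsilon$. It changes the local variable $t$ by $o(1)$ on compact sets, which does not affect the conclusions. We may therefore assume that $\alpha$ is Lebesgue measure near $z_0$.

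The *bridge* from $x$ to $y$ on $[s,t]$ is the random function $x+(y-x)D$, where $D$ is the distribution function of a Dirichlet process on $(s,t]$ with parameter $h$ times Lebesgue measure. Put
$$\ell_{s,t}(f)=\sum_{i:\ s<(Z_i-z_0)/h\le t}\{l(X_i,\psi(Z_i))-l(X_i,\psi_0(Z_i))\}.$$
The normalized restriction of $F$ to an interval is a Dirichlet process, independent of the restriction of $F$ to the complement. Hence
$$\Pi_n\big(df\mid f\text{ outside }(s,t)\big)\ \propto\ e^{\ell_{s,t}(f)}\times\{\text{law of the bridge from }f(s)\text{ to }f(t)\}. \tag{2}$$

Let $T_n=n^{\gamma/20}$. Lemma 3 provides a two-sided Brownian motion $W$ such that, on subintervals of $[-2T_n,2T_n]$ and for $f$ within a bounded distance of the identity, $\ell_{s,t}(f)$ is uniformly within $o_p(1)$ of
$$H_{s,t}(f)=\sqrt{12\lambda}\int_s^t(f(u)-u)\,dW(u)-6\lambda\int_s^t(f(u)-u)^2du .$$
The first integral is defined pathwise, by integration by parts.

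Part (i) follows from lemma 2 and monotonicity. Also $f_0(t)-t\to0$ uniformly for $|t|\le 2T_n$. After increasing $M$, we get
$$\Pi_n\big(|f(t)-t|\le M\text{ for all }|t|\le2T_n\big)\to_p1. \tag{3}$$

*Step 1: posterior draws are staircases.* Fix $K$, $\delta$ and a large $R$, and condition on $f$ outside $(-R/2,R/2)$. By (3), we may assume that $|f(t)-t|\le M$ at both ends. By lemma 3, the exponent in (2) is then $-6\lambda\int(f-t)^2+O_p(\sqrt\lambda)$, uniformly in $f$.

Lemma 5 shows that, with posterior probability tending to one, $f$ is within $\delta/2$ in $L_1$ of a minimizer of the energy in lemma 4. For large $R$, lemma 4(a) puts every such minimizer within $\delta/2$ of some $S_u$ in $L_1[-K,K]$. Thus
$$\Pi_n\Big(\inf_u\int_{-K}^K|f-S_u|>\delta\Big)\to_p0. \tag{4}$$

*Step 2: distant data are forgotten.* Let $C_1$ be the constant in lemma 4. From now on, fix $R>C_1$ with $C_1/(3R)<\gamma/40$, and put $T=2R\lfloor T_n/(2R)\rfloor$.

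For $v\in[0,1]$ and $x,y\in[-M,M]$, define a random probability measure $Q_v^{x,y}$ on functions on $[v-T,v+T]$. Its density with respect to the bridge from $v-T+x$ to $v+T+y$ is proportional to
$$\exp\{H_{v-T,v+T}(f)\}\,\mathbf 1\{|\xi_j|\le M\text{ for all }|j|\le T/R\},\qquad \xi_j=f(v+jR)-v-jR.$$
On the indicated event, $|f(t)-t|\le M+R$ throughout the interval. By (2), (3) and lemma 3, the posterior law of $f$ on this interval is within $o_p(1)$, in total variation, of a mixture of the $Q_v^{x,y}$ over $(x,y)$.

We show that $(x,y)$ has negligible influence near the origin. Under $Q^{x,y}_v$, the joint density of the interior $\xi_j$ is proportional to $\prod_j\mathcal K_j(\xi_j,\xi_{j+1})$, where
$$\mathcal K_j(x,y)=(R+y-x)^{Rh-1}\,E\exp\{H_{v+jR,\,v+(j+1)R}(f)\}.$$
The expectation is over the bridge on the $j$th stretch with $\xi_j=x$ and $\xi_{j+1}=y$. Given the $\xi_j$, the pieces of $f$ are independent, each with a law determined by its own end values.

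Call a stretch *quiet* if the oscillation of $W$ on it is at most $\lambda^{1/4}$. On a quiet stretch, the stochastic term of $H$ is $O(\lambda^{3/4})$. Lemmas 5 and 4(b) then give, for large $n$ and all arguments in $[-M,M]$,
$$\frac{\mathcal K_j(x,y)\mathcal K_j(x',y')}{\mathcal K_j(x,y')\mathcal K_j(x',y)}\le e^{\lambda(C_1/R+o(1))}\le\rho,\qquad \rho=n^{\gamma/40}. \tag{5}$$

For a fixed right end value, the $\xi_j$ form a Markov chain. Its transition densities are $p_j(x,y)\propto\mathcal K_j(x,y)\beta_j(y)$, where the positive functions $\beta_j$ do not involve the left end value. By (5), $p_j(x,\cdot)\ge\rho^{-1}p_j(0,\cdot)$ on a quiet stretch. Such a transition contracts total variation by the factor $1-1/\rho$, and no transition increases it.

With probability tending to one, $[v-T,v-T/2]$ contains at least $T/(4R)$ quiet stretches. A change of the left end value then changes the law of $f$ to the right of $v-T/2$ by at most $(1-1/\rho)^{T/(4R)}\to0$. The right end value is handled in the same way. Writing $Q_v=Q_v^{0,0}$, we conclude that for each $v$ and $K$,
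$$\|\Pi_n-Q_v\|_{\rm TV}\to_p0\quad\text{for the laws of }f\text{ on }[-K,K]. \tag{6}$$

*Step 3: the posterior selects one phase.* We use a Gaussian integration by parts familiar from random field models (Aizenman & Wehr, 1990; Chatterjee, 2015). Let $\phi$ be $\cos2\pi t$ or $\sin 2\pi t$ on $[0,1]$ and zero elsewhere. Put $Y=\int(f-t)\phi\,dt$, so that $|Y|\le M+R$ under $Q_0$.

Adding the drift $s\phi$ to $W$ multiplies the density of $Q_0$ by $\exp(s\sqrt{12\lambda}\,Y)$, up to normalization. Apply the Cameron–Martin formula to the bounded functional $E_{Q_0}Y$ of $W$ and differentiate at $s=0$. This gives
$$\sqrt{12\lambda}\;E\,\mathrm{Var}_{Q_0}(Y)=E\Big[E_{Q_0}(Y)\int\phi\,dW\Big]\le M+R. \tag{7}$$

Define
$$\zeta(f)=-2\pi i\int_0^1(f(t)-t)e^{2\pi it}dt,\qquad \zeta_n=E_{Q_0}\zeta(f).$$
Direct integration gives $\zeta(S_u)=e^{2\pi iu}$. By (6) and (7), $\Pi_n(|\zeta(f)-\zeta_n|>\delta)\to_p0$ for every $\delta>0$. Together with (4), this implies $|\zeta_n|\to_p1$.

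Let $2\pi U_n$ be the argument of the posterior mean of $\zeta(f)/\max(1,|\zeta(f)|)$, with $U_n=0$ if this mean vanishes. Then $\zeta_n=e^{2\pi iU_n}+o_p(1)$. The phase of the approximating staircase in (4) is therefore close to $U_n$ modulo one. Since $u\mapsto S_u$ is continuous from $\mathbb R/\mathbb Z$ to $L_1[-K,K]$, part (ii) follows.

*Step 4: the phase is uniform.* Put $\zeta_n^v=E_{Q_v}\zeta(f(\cdot+v)-v)$. This is the same functional of $W(\cdot+v)-W(v)$ as $\zeta_n$ is of $W$, so the two have the same law. On the other hand, $S_u(\cdot+v)-v=S_{u-v}$. By (ii) and (6),
$$\zeta_n^v=e^{2\pi i(U_n-v)}+o_p(1). \tag{8}$$
These variables are uniformly bounded. Comparing $j$th moments gives
$$(1-e^{-2\pi ijv})\,Ee^{2\pi ijU_n}\to0,\qquad j\ge1.$$
Taking $v=1/(2j)$ shows that every non-trivial Fourier coefficient of $U_n$ tends to zero. Hence $U_n$ is asymptotically uniform.

Finally, if $\eta<u<1-\eta$, then $S_u=u-1/2$ on $[-\eta,\eta]$. For monotone $f$, the inequality $|f(0)-u+1/2|>\delta$ then forces $\int_{-1}^1|f-S_u|>\eta\delta$. Since $P(\eta<U_n<1-\eta)\to1-2\eta$ and $\eta$ is arbitrary, (iii) follows from (ii). ∎

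### Technical lemmas

Shrink $N$ so that the Kullback–Leibler divergence between $P_\theta$ and $P_{\theta'}$ lies between $c(\theta-\theta')^2$ and $C(\theta-\theta')^2$ on $N$. This is possible by (A2), (A3) and Taylor's theorem. Choose $J=[z_0-r,z_0+r]$ inside the neighbourhood in (A4), with $\psi_0(J)$ in the interior of $N$ and $1/2\le f_0'\le2$ on $[-r/h,r/h]$. For integers $k$ in the latter interval, put $d_k=|f(k)-f_0(k)|$.

The first two lemmas give the rate of contraction.

**Lemma 1**

*With probability tending to one, the following holds for all integers $s<t$ in $[-r/h,r/h]$ and all non-decreasing $\psi$ with values in $N$ on $[z_0+hs,z_0+ht]$:*
$$-C\lambda\sum_{k=s}^t(1+d_k^2)\le\ell_{s,t}(f)\le-c\lambda\sum_{s<k<t}d_k^2+C\lambda(t-s+d_s+d_t).$$

*Proof.* We first claim that, with probability tending to one, every sum
$$\sum_i\dot l(X_i,\theta)\mathbf 1\{Z_i\in A\},\qquad \theta\in N,\quad A\subset J\text{ an interval of length at most }h,$$
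is within $C\sqrt{nh\log n}$ of its mean. When $\theta$ and the endpoints of $A$ lie on grids of mesh $n^{-3}$, this follows from (A2), Bernstein's inequality and a union bound. With probability tending to one, no two $Z_i\in J$ are within $n^{-3}$ of each other, and the corresponding $m(X_i)$ are at most $C\log n$. Passing to the grids therefore costs $O(\log n)$, which proves the claim.

Next,
$$l(x,\psi(z))-l(x,\psi_0(z))=\int\dot l(x,\theta)\big[\mathbf 1\{\psi_0(z)<\theta\le\psi(z)\}-\mathbf 1\{\psi(z)<\theta\le\psi_0(z)\}\big]d\theta .$$
For each $\theta$, both sets of $z$ are intervals, by monotonicity. They meet the local cell $(k,k+1]$ only for $\theta$ in an interval of length at most $\varepsilon(2+d_k+d_{k+1})$. Since $\varepsilon\sqrt{nh\log n}=O(\lambda)$, the term $\ell_{k,k+1}(f)$ is within $C\lambda(1+d_k+d_{k+1})$ of its mean.

That mean lies between $-C\lambda\int_k^{k+1}(f-f_0)^2$ and $-c\lambda\int_k^{k+1}(f-f_0)^2$. By monotonicity, $|f-f_0|\le2+\max(d_k,d_{k+1})$ on $[k,k+1]$, and $|f-f_0|\ge d_k-2$ on one of the two cells adjacent to $k$. Sum over the cells and absorb the interior linear terms into the quadratic ones. ∎

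**Lemma 2**

*There is $M_0$ such that $\Pi_n\big(d_k<M_0\text{ for all }|k|\le r/(2h)\big)\to_p1$.*

*Proof.* We first establish consistency on $J$. By the theorem of Schwartz (1965), under (A5) a set has posterior probability tending to zero if $\psi_0$ can be tested against it with uniformly exponentially small errors.

Fix $z_1\in J$, $\theta=\psi_0(z_1)$ and $\theta'>\theta$, and let $A=\{x:l(x,\theta')<l(x,\theta)\}$. Then $P_{\theta'}(A)<P_\theta(A)$. Concavity gives $P_\vartheta(A)\le P_{\theta'}(A)$ for every $\vartheta\ge\theta'$. Hence, for small $\eta$, the probability of $\{X\in A,\ z_1\le Z\le z_1+\eta\}$ under any $\psi$ with $\psi(z_1)\ge\theta'$ is below its true value by a fixed amount. Hoeffding's inequality provides the tests. Downward deviations are treated in the same way. Using finitely many points $z_1$ and monotonicity, we obtain
$$\Pi_n\big(\sup\nolimits_J|\psi-\psi_0|>\eta\big)\to_p0\quad\text{for every }\eta>0. \tag{9}$$

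We next show that there is $C_0\ge1$ such that, with posterior probability tending to one,
$$\sum_{s<k<t}d_k^2\le C_0\,(t-s+d_s^3+d_t^3)\quad\text{for all integers }s<t\text{ in }[-r/h,r/h]. \tag{10}$$
Fix $s,t$ with $L=t-s\ge2$ and condition on $f$ outside $(s,t)$. By (9), we need only consider end values of $\psi$ in $N$. Write $\Sigma=L+d_s^3+d_t^3$.

Let $g$ agree with $f$ at $s$ and $t$, and equal $f_0$ truncated to $[f(s),f(t)]$ in between. Let $q$ be the vector of increments of $g$ over the $L$ unit cells, normalized to sum to one. Under the bridge, the normalized increments of $f$ have the Dirichlet density
$$\Gamma(Lh)\,\Gamma(h)^{-L}\prod_kx_k^{h-1}\ge h^L/2 .$$
The image of the simplex under $x\mapsto(1-1/n)q+x/n$ has volume $n^{1-L}/(L-1)!$, and so has probability at least $n^{-3L}$ (compare Ghosal *et al.*, 2000, lemma 6.1). On this set, $|f(k)-g(k)|\le(f(t)-f(s))/n\le1$. Therefore
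$$d_k\le1+\{d_s-(k-s)/2\}_++\{d_t-(t-k)/2\}_+,$$
and lemma 1 gives $\ell_{s,t}(f)\ge-C\lambda\Sigma$.

The normalizing constant in (2) is thus at least $e^{-C\lambda\Sigma}$. If the inequality in (10) fails, lemma 1 gives $\ell_{s,t}(f)\le-(cC_0-C)\lambda\Sigma$. For large $C_0$, failure has conditional posterior probability at most $1/n$. There are $O(n^{2/3})$ pairs $(s,t)$, so (10) follows.

The rest of the proof is deterministic. Fix an integer $k_0$ with $|k_0|\le r/(2h)$, and put $E_k=\sum_{|j-k_0|<k}d_j^2$. For $1\le k\le r/(2h)$, (10) yields
$$E_k\le C_0\{2k+(E_{k+1}-E_k)^{3/2}\}.$$
If $E_k\ge4C_0k$, then $E_{k+1}-E_k\ge(E_k/(2C_0))^{2/3}$. Hence $E_{k+1}^{1/3}\ge E_k^{1/3}+c_0$, where $c_0=(2C_0)^{-2/3}/7$.

Choose $M_0$ so that $\{M_0^{2/3}+c_0(k-1)\}^3\ge4C_0k$ for all $k\ge1$. If $d_{k_0}\ge M_0$, induction gives $E_k\ge c_0^3(k-1)^3$ up to $k=\lfloor r/(2h)\rfloor$. Some $d_j$ is then at least $c/h$, so $\sup_J|\psi-\psi_0|\ge cb$. By (9), this has posterior probability tending to zero. ∎

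The next lemma is a uniform version of the LAN expansion of Banerjee (2005), on a much wider window.

**Lemma 3**

*On a suitable probability space there are Brownian motions $W=W_n$ such that, for each fixed $M'$,*
$$\sup|\ell_{s,t}(f)-H_{s,t}(f)|\to_p0 .$$
*The supremum is over $-2T_n\le s<t\le2T_n$ and non-decreasing $f$ with $|f(u)-u|\le M'$ on $[s,t]$.*

*Proof.* With sums over those $i$ for which $-2T_n<(Z_i-z_0)/h\le t$, put
$$G_1(t)=(nwh)^{-1/2}\sum\dot l(X_i,\psi_0(Z_i)),\qquad G_2(t)=-(nwh)^{-1}\sum\ddot l(X_i,\psi_0(Z_i)).$$
Taylor's theorem and (A2) give, uniformly,
$$\ell_{s,t}(f)=\sqrt{12\lambda}\int_s^t(f-f_0)\,dG_1-6\lambda\int_s^t(f-f_0)^2dG_2+O_p(\varepsilon\lambda T_n). \tag{11}$$

By (A3) and (A4), $EG_2(t)=t+2T_n+O(T_n^2h^\gamma)$. The maximal inequality for empirical processes indexed by intervals bounds $\sup|G_2-EG_2|$ by $O_p(\sqrt{T_n/(nh)})$. Both errors are $o_p(n^{-\gamma/5})$.

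Given the covariates, $G_1$ is a partial sum process of independent centred variables. Skorokhod's embedding gives $G_1(t)=\tilde W(\tau(t))$ for a Brownian motion $\tilde W$. Here $\tau(t)$ is a sum of conditionally independent variables with means $I(\psi_0(Z_i))/(nwh)$ and variances $O((nh)^{-2})$. Kolmogorov's inequality and the estimates used for $G_2$ give $\sup|\tau(t)-t-2T_n|=o_p(n^{-\gamma/5})$.

Let $W(t)=\tilde W(t+2T_n)-\tilde W(2T_n)$. By the modulus of continuity of Brownian motion, $G_1-W$ has oscillation $O_p(n^{-\gamma/10}\sqrt{\log n})$.

The functions $f-f_0$ and $(f-f_0)^2$ are bounded and have total variation $O(T_n)$. Integration by parts therefore allows us to replace $dG_1$ by $dW$ and $dG_2$ by Lebesgue measure in (11), at a cost of $O_p(\lambda T_nn^{-\gamma/10})=o_p(1)$. Finally, $f_0(u)-u$ has supremum and total variation $o(n^{-\gamma/5})$, while $\sup_{|u|\le 2T_n}|W(u)|=O_p(\sqrt{T_n})$. Replacing $f_0(u)$ by $u$ also costs $o_p(1)$. ∎

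The last two lemmas identify the staircase. Let $R>2M$ and $x,y\in[-M,M]$. For a probability measure $D$ on $[0,R]$, put $f(t)=x+(R+y-x)D([0,t])$ and define its *energy* as
$$6\int_0^R(f(t)-t)^2dt+\#\operatorname{supp}D .$$
The energy is lower semicontinuous on the weakly compact set of such measures, so it attains a finite minimum $V(x,y)$. Call a step $[\tau,\tau')$ of $f$ *centred* if $f=(\tau+\tau')/2$ on it.

**Lemma 4**

*There is $C_1>2M$, depending only on $M$, such that for $R>C_1$:*

(a) *the steps of any minimizer that meet $[C_1,R-C_1]$ are centred and have a common length $\nu$, with $|\nu-1|\le C_1/R$;*

(b) $V(x,y')+V(x',y)\le V(x,y)+V(x',y')+C_1/R$ *for all $x,y,x',y'\in[-M,M]$.*

*Proof.* Let a minimizer have jumps at $\tau_1<\dots<\tau_k$. Suppose that $\tau_1>2M+2$. Replacing $f$ by $\max(f,\tau_1/2)$ on $[\tau_1/2,R]$ adds at most one jump and lowers the integral term by at least $3\tau_1(\tau_1/2-x)^2>1$. Hence $\tau_1\le2M+2$, and by symmetry $R-\tau_k\le2M+2$.

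The value of $f$ on an inner step $[\tau_j,\tau_{j+1})$ can be perturbed in both directions, so every inner step is centred. A jump between two inner steps can be moved in both directions, so their lengths agree. These are the usual optimality conditions for a quantizer (Lloyd, 1982).

A centred step of length $\nu$, together with the jump at its left end, contributes $1+\nu^3/2$ to the energy. If $\nu>4M+2$, splitting an inner step into two centred halves preserves monotonicity and lowers the energy. Thus $\nu\le4M+2$.

For large $R$ there are therefore at least three inner steps. Divide $f$ into a head on $[0,\tau_2)$, a middle part, and a tail on $[\tau_{k-1},R]$. The head and tail have bounded lengths, so the middle has length $L\ge R-C$. It can be replaced by any number $j\ge1$ of equal centred steps without violating monotonicity. Its contribution is consequently
$$e(L)=\min_{j\in\mathbb N}\{j+L^3/(2j^2)\}.$$
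The expression in braces is convex in $j$, with real minimum $3L/2$ at $j=L$. The optimal integer is within one of $L$, which proves (a). It also follows that
$$3L/2\le e(L)\le3L/2+C/L .$$

For (b), take minimizers for $(x,y)$ and $(x',y')$, exchange their tails, and fill each middle optimally with equal centred steps. This gives competitors for $(x,y')$ and $(x',y)$. The sum of the two middle lengths is unchanged, so the total energy increases by at most $C/R$. ∎

**Lemma 5**

*Fix $R>2M$, let $f$ be the bridge from $x$ to $R+y$ on $[0,R]$, and let $\Delta_n$ be measurable functionals with $\sup|\Delta_n|=o(\lambda)$. Uniformly in $x,y\in[-M,M]$,*
$$\log E\exp\Big\{-6\lambda\int_0^R(f-t)^2+\Delta_n(f)\Big\}=-\lambda\{V(x,y)-1\}+o(\lambda).$$
*Let $\mathcal M$ be the set of all minimizers, for all such end values. Under the bridge law tilted by the above exponential, the $L_1$-distance from $f$ to $\mathcal M$ tends to zero in probability, uniformly in $x,y$.*

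*Proof.* The Dirichlet process $D$ of the bridge has total parameter $a=Rh$, with $\log(1/a)\sim\lambda$. We show that it satisfies a large deviation principle with speed $\lambda$ and rate function $\#\operatorname{supp}\mu-1$. Feng (2009) gives the corresponding result for the ranked weights.

Suppose that $\mu$ has at least $k$ support points, and surround them by disjoint relatively open intervals $A_1,\dots,A_k$. Then
$$E\prod_{j=1}^kD(A_j)\le\frac{a^k}{a(a+1)\cdots(a+k-1)}\le a^{k-1}.$$
By Markov's inequality, the neighbourhood $\{D:D(A_j)>\mu(A_j)/2\text{ for all }j\}$ has probability $O(a^{k-1})$.

Conversely, let $\mu$ consist of exactly $k$ atoms. In the stick-breaking representation (Sethuraman, 1994), the locations are independent and uniform, and the fractions are independent with density $a(1-u)^{a-1}\ge a$. Each of the first $k-1$ fractions falls near its required value with probability at least $ca$. The $k$th is near one with probability tending to one. Every neighbourhood of $\mu$ thus has probability at least $ca^{k-1}$.

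On a compact space these local bounds give the large deviation principle, and Varadhan's lemma applies (Dembo & Zeitouni, 1998, theorems 4.1.11 and 4.3.1). For fixed $(x,y)$ and $\Delta_n=0$, this yields the stated expansion. It also shows that the tilted probability outside any neighbourhood of the minimizers is at most $e^{-c\lambda}$. Neither conclusion is affected by a term $o(\lambda)$ in the exponent. The map $(x,y,D)\mapsto f$ is uniformly continuous into $L_2[0,R]$, so uniformity follows by considering convergent sequences $(x_n,y_n)$. ∎

## 3. Behaviour of the posterior under local alternatives

Banerjee (2005) considered monotone alternatives
$$\psi_n(z)=\psi_0(z)+n^{-1/3}B_n(n^{1/3}(z-z_0)),$$
where the $B_n$ have a common compact support and converge uniformly. Such alternatives add a drift to the process that determines the limit of the likelihood ratio statistic. The next theorem includes them and shows that they leave no trace in the limit of the posterior.

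**Theorem 2**

*Assume (A1)–(A5). Let the $\psi_n$ be non-decreasing and equal to $\psi_0$ outside an interval around $z_0$ of length $o(h)$, and suppose that $n\int(\psi_n-\psi_0)^2=O(1)$. Then theorem 1 and corollary 1, including the uniform limit of $U_n$, hold when the data are generated under $\psi_n$. The probability that $[q_n(p),q_n(p')]$ contains $\psi_n(z_0)$ also tends to zero.*

*Proof.* Work in the setting of the proof of theorem 1, with expectations under $\psi_0$. Let $f_n$ be the local function of $\psi_n$, and put $\phi_n=\sqrt{12\lambda}(f_n-f_0)$. The support of $\phi_n$ shrinks to the origin, and $\int\phi_n^2=nw\int(\psi_n-\psi_0)^2$ is bounded. Monotonicity gives $\sup|f_n-f_0|\to0$, so $\psi_n(z_0)=\theta_0+o(\varepsilon)$.

Define
$$L_n^v=\exp\Big\{\int\phi_n(t-v)\,dW(t)-\tfrac12\int\phi_n^2\Big\}.$$
These variables have mean one and bounded variance. By lemma 3, the likelihood ratio $\Lambda_n$ of $\psi_n$ to $\psi_0$ equals $L_n^0e^{o_p(1)}$. It also has mean one, so
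$$E|\Lambda_n-L_n^0|=2E(L_n^0-\Lambda_n)_+\to0.$$
The alternatives are therefore contiguous, and (i)–(iii) carry over.

It remains to find the limit law of $U_n$. Fix $j\ge1$. Since $E\zeta_n^j\to0$,
$$E[e^{2\pi ijU_n}\Lambda_n]=E[\zeta_n^j(L_n^0-1)]+o(1).$$
The pair $(\zeta_n^v,L_n^v)$ has the same law as $(\zeta_n,L_n^0)$. Hence, by (8), for each $v\in[0,1]$,
$$E[\zeta_n^j(L_n^0-1)]=E[\zeta_n^j\,e^{-2\pi ijv}(L_n^v-1)]+o(1).$$
Average this identity over $v=1/k,2/k,\dots,1$. For large $n$, the corresponding $L_n^v$ are independent. The Cauchy–Schwarz inequality bounds the modulus of the average by $C/\sqrt k+o(1)$, with $C$ free of $k$. As $k$ is arbitrary, $E[e^{2\pi ijU_n}\Lambda_n]\to0$, and $U_n$ is asymptotically uniform under $\psi_n$. ∎

Under these assumptions, consider the test that rejects when $\Pi_n(\psi(z_0)>\theta_0)$ exceeds a fixed threshold in $(0,1)$. Its rejection probability tends to $1/2$, both under $H_0$ and under each of these alternatives. The two-sided test based on a quantile credible interval rejects a true null hypothesis with probability tending to one.

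## 4. Behaviour of the posterior for a monotone density

Now let $X_1,\dots,X_n$ be i.i.d. with a non-increasing density $g_0$ on $(0,\infty)$. The prior is the Dirichlet mixture of uniforms,
$$g(x)=\int_{[x,\infty)}u^{-1}F(du),$$
where $F$ has a fixed finite parameter measure $\alpha$ on $(0,\infty)$.

**Theorem 3**

*Suppose that $g_0$ lies in the Kullback–Leibler support of the prior, and that $-g_0'$ and the density of $\alpha$ are positive and Hölder continuous near $x_0>0$. Put*
$$\varepsilon=\{4g_0(x_0)|g_0'(x_0)|\log n/n\}^{1/3}.$$
*Then parts (i) and (iii) of theorem 1, with $U_n$ asymptotically uniform, and corollary 1 hold with $(g,g_0,x_0)$ in place of $(\psi,\psi_0,z_0)$.*

*Proof.* The proof of theorem 1 uses the model only through (2), (9) and lemmas 1 and 3. We verify these for an unnormalized version of $g$.

Let $G$ be a gamma random measure with shape $\alpha$ and rate one. Its total mass $|G|$ is independent of $F=G/|G|$. Put $\tilde g=|G|g$, and reweight the law of $G$ by
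$$e^{-(n-1)|G|}\prod_i\tilde g(X_i).$$
Under the reweighted law, $g$ has its posterior distribution and $|G|$ is gamma with shape $n+\alpha((0,\infty))$ and rate $n$. Thus $\tilde g/g=1+O_p(n^{-1/2})$, and it suffices to treat $\tilde g$.

The measure $u^{-1}G(du)$ is a gamma measure with shape $\alpha$ and rate function $u$. On a compact interval $[x_1,x_2]\subset(0,\infty)$, given its mass, it is a scaled Dirichlet process tilted by $\exp(-\int_{x_1}^{x_2}\tilde g)$. It is independent of its restriction to the complement. Since $|G|=\int_0^\infty\tilde g$, the conditional reweighted law is a Dirichlet bridge tilted by $\exp\{\sum\log\tilde g(X_i)-n\int\tilde g\}$, with the sum and integral taken over the interval.

Near $x_0$, use the coordinate $z=-\alpha((0,x])$. Write $\psi(z)=\tilde g(x)$, $\psi_0(z)=g_0(x)$ and $q=|dx/dz|$, and let $Z_i$ be the transformed observations. Then (2) holds with
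$$\ell_{s,t}=\sum\log(\psi/\psi_0)(Z_i)-n\int(\psi-\psi_0)\,q\,dz,$$
where the sum and integral run over $(z_0+hs,z_0+ht]$. Take $w=q(z_0)/\psi_0(z_0)$, which gives the stated $\varepsilon$.

Property (9) follows from Schwartz's theorem, because a fixed pointwise deviation of a monotone density changes the probability of an adjacent interval by a fixed amount.

The proof of lemma 1 applies with the score sums replaced by $\theta^{-1}\#\{i:Z_i\in A\}-n\int_Aq$. The mean of $\ell_{s,t}$ is now $-n\int\{\psi-\psi_0-\psi_0\log(\psi/\psi_0)\}q$, which satisfies the same quadratic bounds.

For lemma 3, let $N_n$ be the counting measure of the $Z_i$. Expansion (11) holds with
$$dG_1=(nwh)^{-1/2}\psi_0^{-1}\,d(N_n-EN_n),\qquad dG_2=(nwh)^{-1}\psi_0^{-2}\,dN_n .$$
The estimate for $G_2$ is unchanged. By Komlós *et al.* (1975), the centred counting process is uniformly within $O_p(\log n)$ of $\sqrt n$ times a Brownian bridge evaluated at the true distribution function.

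On the window $|t|\le2T_n$, replacing this bridge by a Brownian motion changes $G_1$ by $O_p(T_n\sqrt h)$. Freezing the factor $\psi_0^{-1}$ at $z_0$ changes it by $O_p(hT_n^{3/2})$. The remaining time change differs from $t+2T_n$ by $O(T_n^2h^\gamma)$. So $G_1-W$ again has oscillation $O_p(n^{-\gamma/10}\sqrt{\log n})$, and the proof of lemma 3 concludes as before. ∎

## 5. Comments

Under our assumptions, the logarithm in the rate $(\log n/n)^{1/3}$ cannot be removed: the posterior median converges at exactly this rate, more slowly than the MLE. The same logarithm causes the loss of coverage, since it is the growth of $\lambda$ in (7) that forces the posterior onto one phase.

The bound in (7) decreases only like $(\log n)^{-1/2}$, and the theorems make no claim about coverage at moderate sample sizes. They also leave open the exact order of the posterior spread.

The parameter measure $\alpha$ has been fixed throughout. The cost of a jump is about the logarithm of the reciprocal $\alpha$-mass of one step. This suggests that a total mass of order $n^{1/3}$, chosen in advance or reached through a hyperprior, could give a non-degenerate posterior at the rate $n^{-1/3}$. Our proof does not cover that regime, and the coverage of its credible intervals remains to be determined.
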